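# A one-step smoothing Newton method with polylogarithmic iteration count on random second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a smoothing Newton method for second-order cone programming (SOCP) that solves one linear system per iteration. For a constraint matrix of full row rank, its residual tends to zero from any starting point whenever the optimality conditions are solvable. It converges quadratically under a Lipschitz error bound at a unique solution. The main result makes these statements quantitative in a version of Todd's random model, with a Gaussian $m\times n$ matrix, $m$ and $n-m$ proportional to $n$, cones of one fixed dimension, and data generated from the identity element with Gaussian noise of size $\sigma\le1/n$. With probability at least $1-1/n$, the method started at the identity reaches residual $\varepsilon$ in $O(\ln^5n\,\ln^{3/2}(n/\varepsilon))$ iterations. If $\sigma>0$, then $O(\ln^5n\,\ln^{3/2}(n/\sigma))+\log_2\log_2(1/\varepsilon)$ iterations suffice.

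*Keywords:* second-order cone programming, smoothing Newton method, quadratic convergence, probabilistic analysis

*MSC 2020:* 90C25, 90C51, 65Y20, 60B20

## 1. Introduction

Let $\mathcal L\subset\mathbb R^n$ be a product of $r$ second-order cones $\{(x_1;\bar x):x_1\ge\|\bar x\|\}$, and let $A\in\mathbb R^{m\times n}$. We study the pair
$$\text{(P)}\ \min\{c^{\rm T}x:Ax=b,\ x\in\mathcal L\},\qquad \text{(D)}\ \max\{b^{\rm T}y:A^{\rm T}y+s=c,\ s\in\mathcal L\}$$
under two standing assumptions.

**Assumption 1.1.** Some feasible $x$ and $(y,s)$ satisfy $x^{\rm T}s=0$.

**Assumption 1.2.** The rank of $A$ is $m$.

Following Qi, Sun and Zhou [14], Tang, He, Dong and Fang [17] designed a smoothing Newton method with one linear system per iteration. For strictly feasible problems they proved that accumulation points are solutions. They also proved quadratic convergence when all generalized Jacobians at such a point are nonsingular. Neither theorem bounds the number of iterations before fast convergence begins. Yet their random tests never need more than about eight iterations, whatever the dimension.

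Later work has advanced in two directions. Local rates without strict complementarity appear in [12], under nondegeneracy, and in [11], for semidefinite programs under a predictor regularity condition. Globally, Dai, Diao, Liu and Zhang [6] obtained a smoothing Newton method with $O(\sqrt r\ln(1/\varepsilon))$ iterations, matching interior-point methods.

Randomness has not so far removed the polynomial dependence on the dimension. For Todd's random linear programs [18], Ye [20] proved the bound $O(\sqrt n\ln n)$ with high probability; see also [2]. Mizuno, Todd and Ye [10] anticipated much smaller counts, but under a heuristic assumption on the distribution of the scaled subspace at each iteration. To our knowledge, no bound $n^{o(1)}$ has been proved for path following in this model, even for linear programming. We prove one in the following setting, where $\mathbf e$ has all blocks equal to $(1;0)$.

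**Model 1.3.** Fix $n_0\ge2$ and $\delta\in(0,1/2]$. Every cone has dimension $n_0$, and $\delta n\le m\le(1-\delta)n$. The entries of $A$ and of $g,g'\in\mathbb R^n$ are independent standard Gaussians, and
$$b=A(\mathbf e+\sigma g),\qquad c=A^{\rm T}\hat y+\mathbf e+\sigma g',\qquad 0\le\sigma\le1/n,$$
with $\hat y$ arbitrary.

For $n_0=2$ and $\sigma=0$ this is Todd's model with all-ones generating vectors, up to rotation and scaling. Since $r=n/n_0$, the bound of [6] is of order $\sqrt n\ln(1/\varepsilon)$ here.

The method below has these properties.

1. Each iteration solves one linear system, of order $m$.
2. From any starting point, the residual tends to zero (Theorem 5.1).
3. Convergence is quadratic under an error bound implied by the hypothesis of [17] (Theorem 5.2).
4. In Model 1.3, started at $x=s=\mathbf e$, it needs a number of iterations polylogarithmic in $n/\varepsilon$ with high probability. For $\sigma=1/n$, quadratic convergence begins within $O(\ln^{13/2}n)$ iterations (Theorem 6.1).

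The first three properties retain the guarantees of [17] under weaker hypotheses. The fourth is the main contribution.

Several ingredients have precedents. Our local step is a smoothed form of Mangasarian's step for absolute value equations [9]. Error bounds replace nonsingularity in [19]. Stability of a Hessian on a box, and modification of the function outside it, are used in [5], [8]. Our conditioning argument is of Kac–Rice type [4], and Lemma 6.6 is a conic counterpart of the estimates in [15].

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|h\|_\infty$ for the largest Euclidean norm of a block of $h$, and $P_U$ for the orthogonal projector onto $U$. The compression of a matrix $W$ to $U$ is $W|_U$. Constants in $\lesssim$ and $\Omega(\cdot)$ depend only on $n_0$ and $\delta$. Arithmetic is exact.

Section 2 collects preliminaries. Sections 3 and 4 describe the smoothing function and the algorithm. Section 5 treats convergence, Section 6 treats random problems, and Section 7 concludes.

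## 2. Preliminaries

We use the Jordan algebra of $\mathcal L$ as in [1]. Blockwise, $x\circ s=L_xs=(x^{\rm T}s;x_1\bar s+s_1\bar x)$, and $\|x\circ s\|\le\sqrt2\|x\|\|s\|$. A block factors as $\lambda_1u_1+\lambda_2u_2$, with spectral values $x_1\pm\|\bar x\|$; a block of dimension one has a single spectral value. Scalar functions act on spectral values. The map $w\mapsto|w|$ is nonexpansive. Let $\operatorname{gap}(w)$ be the least modulus of a spectral value of $w$.

In each block, complete the *principal vectors* $\sqrt2u_1,\sqrt2u_2$ to an orthonormal basis. In this *spectral basis*, $L_x$ is diagonal, with entries $\lambda_1,\lambda_2$ on the principal vectors and $(\lambda_1+\lambda_2)/2$ elsewhere. The derivative of a spectral function $f$ is diagonal too, with entries $f'(\lambda_1)$, $f'(\lambda_2)$ and the divided difference of $f$.

For positive diagonal matrices $X,Y$ and a subspace $V$ of codimension $m$, block triangularization and the Cauchy–Binet formula give
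$$|\det(P_{V^\perp}X\pm P_VY)|=\det Y\,\det(XY^{-1}|_{V^\perp})=\sum_{|I|=m}\det(P_{V^\perp})_{II}\prod_{j\in I}X_j\prod_{j\notin I}Y_j. \tag{1}$$

**Properties 2.1.** Let $U\subset\mathbb R^n$ be a uniformly random subspace whose dimension and codimension are at least $\delta n/2$.

(a) With probability $1-{\rm e}^{-\Omega(n)}$, all $h\in U$ satisfy $\sqrt n\|h\|\lesssim\|h\|_1$ (Kashin's theorem [3]).

(b) A fixed subspace of dimension at most $\frac23\operatorname{codim}U$ makes a smallest angle $\gtrsim1$ with $U$, with probability $1-{\rm e}^{-\Omega(n)}$. This follows from the extreme singular value bounds for Gaussian matrices [7].

(c) A function on $SO(n)$ with Frobenius Lipschitz constant $L$ exceeds its mean by $t$ with probability at most ${\rm e}^{-\Omega(nt^2/L^2)}$ [3].

(d) If $y\in\mathbb R^n$ is Gaussian, with any mean and covariance eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$, then
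$$\Pr\Big\{\|y\|^2<\tfrac12\sum_{l\ge j}\sigma_l\Big\}\le n{\rm e}^{-j/16}.$$

For (d), Anderson's inequality reduces to mean zero. Group the eigendirections consecutively in groups of $j$, and use $\Pr\{\chi_j^2<j/2\}\le{\rm e}^{-j/16}$.

**Lemma 2.2.** *Let $W\succ0$ have order $N\ge k+2$ and condition number $\chi$. Let $J=\det(W|_U)$, with $U$ uniform of dimension $k$. Then*
$$\mathbb EJ^3\le(k+4)^6(\mathbb EJ)^3,\qquad \mathbb EJ\cdot\mathbb EJ^{-1}\le N^4\chi^2.$$

*Proof.* Take $W$ diagonal and $Z$ a $k\times N$ Gaussian matrix with row space $U$. Then $Y=\det(ZWZ^{\rm T})=J\det(ZZ^{\rm T})$, with independent factors. By Jensen's inequality it suffices to treat $Y$.

Write $W_I=\prod_{j\in I}W_j$, so that $Y=\sum_{|I|=k}W_I\det(Z_I)^2$. Each $\det(Z_I)^2$ is distributed as a product $\prod_{j=1}^k\chi_j^2$ of independent variables. Its mean is $k!$ and its third moment is at most $(k+4)^6k!^3$. Minkowski's inequality gives the first bound.

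For $|I|=k+2$ we have $\mathbb E\det(Z_IZ_I^{\rm T})^{-1}=1/k!$. Moreover,
$$\sum_{|I|=k+2}W_I\det(Z_IZ_I^{\rm T})\le N^2W_{\max}^2Y,\qquad \sum_{|I|=k+2}W_I\ge N^{-2}W_{\min}^2\sum_{|I|=k}W_I.$$
Convexity of $t\mapsto1/t$ gives the second bound. □

## 3. The smoothing function and its properties

Put $V=\ker A$ and $R=P_V-P_{V^\perp}$. Let $d=P_{V^\perp}\hat x+P_Vc$, where $A\hat x=b$. The complementary pairs in $\mathcal L\times\mathcal L$ are exactly $x=|w|+w$, $s=|w|-w$. For such a pair,
$$F(w):=Rw+d-|w|=P_{V^\perp}(\hat x-x)+P_V(c-s).$$
Thus $\|F(w)\|$ measures primal and dual infeasibility, and the zeros of $F$ correspond to the solutions of the optimality conditions.

We use the Chen–Harker–Kanzow–Smale smoothing
$$\varphi(\omega)=\sqrt{\omega^2+\mathbf e},\qquad \varphi_\mu(w)=\sqrt{w^2+\mu^2\mathbf e}=\mu\varphi(w/\mu).$$
It satisfies $\|\varphi_\mu(w)-|w|\|\le\mu\sqrt r$. To each $\omega$ attach the symmetric block diagonal matrices
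$$T=L_{\operatorname{arsinh}\omega},\qquad D=\tanh T,\qquad S=(\cosh T)^{-1}.$$
Let $P$ and $Q=I-P$ be the orthogonal projectors onto ${\rm e}^{-T}V$ and ${\rm e}^{T}V^\perp$. In the spectral basis one checks that
$$\varphi'(\omega)=L_{\varphi(\omega)}^{-1}L_\omega=D,\quad \varphi(\omega)\pm\omega={\rm e}^{\pm T}\mathbf e,\quad \varphi(\omega)=D\omega+S\mathbf e,\quad S\omega=D\mathbf e. \tag{2}$$

**Lemma 3.1.** *The matrix $R-D$ is invertible, and $S(R-D)^{-1}S=P-Q+D$ has norm at most $2$.*

*Proof.* Write $h=\xi-\zeta$ with $\xi\in V$ and $\zeta\in V^\perp$. Then $(R-D)h=Sf$ reads ${\rm e}^{-T}\xi+{\rm e}^T\zeta=f$. Hence ${\rm e}^{-T}\xi=Pf$ and ${\rm e}^T\zeta=Qf$, so $Sh=(I+D)Pf-(I-D)Qf$. □

With $\zeta=A^{\rm T}y$, this equation reduces to the system $A{\rm e}^{2T}A^{\rm T}y=A{\rm e}^Tf$ of order $m$.

Set $\varrho=1/20$. For a base point $\omega$ define
$$\mathcal B=\{h:\|Sh\|_\infty\le\varrho\},\qquad N(h)=\varphi(\omega+h)-\varphi(\omega)-Dh.$$

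**Lemma 3.2.** (i) *In one block, along a curve of length $l=\int\|S\dot\omega\|$, the norm $\|S\cdot\|$ changes by a factor of at most ${\rm e}^{3l/2}$.*

(ii) *For $h,h'\in\mathcal B$, the block norms $\|S\cdot\|$ at $\omega$ and $\omega+h$ differ by a factor of at most $1.1$, and*
$$\|S^{-1}(N(h)-N(h'))\|\le\tfrac1{10}\|S(h-h')\|.$$

*Proof.* Work in one block, and put $W={\rm e}^{2T}$, $X=\varphi(\omega)+\omega$ and $a=\|S\dot\omega\|$. Then $\|{\rm e}^{-T}\dot X\|=a$. The self-concordant barrier $-\ln(X_1^2-\|\bar X\|^2)$ has Hessian $2W^{-1}$, so $\pm\dot W\preceq3aW$ by [13]. Since $4S^{-2}=W+2I+W^{-1}$ and $D=I-2(I+W)^{-1}$,
$$\pm\tfrac{d}{dt}S^{-2}\preceq3aS^{-2},\qquad \pm\dot D\preceq\tfrac32aS^2.$$
Integration gives (i), and also $\pm(D-D_0)\preceq\frac12({\rm e}^{3l}-1)S_0^2$, where the index $0$ marks the initial point.

On the segment from $\omega$ to $\omega+h$ we have $\dot l\le\varrho{\rm e}^{3l/2}$. Thus ${\rm e}^{3l/2}\le(1-3\varrho/2)^{-1}<1.09$ and $\frac12({\rm e}^{3l}-1)<0.1$. Integrating $N'$ over a segment in $\mathcal B$ proves (ii). □

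Given a starting point $w^0$, put $d^0=\varphi(w^0)-Rw^0$. For $\tau\ge0$ and $\mu={\rm e}^{-\tau}$, put
$$d_\mu=(1-\mu^2)d+\mu^2d^0,\qquad G_\tau(\omega)=R\omega+d_\mu/\mu-\varphi(\omega).$$

**Lemma 3.3.** *The map $G_\tau$ has a unique zero $\omega(\tau)$. The vectors $x,s=\mu(\varphi(\omega(\tau))\pm\omega(\tau))$ are bounded in $\tau$, and*
$$\|S\dot\omega\|_\infty\le\|(Q-P)\mathbf e\|_\infty+4\|x+s\|\,\|d-d^0\|. \tag{3}$$

*Proof.* The equation says that $x,s$ are interior, $x\circ s=\mu^2\mathbf e$ and $P_{V^\perp}x+P_Vs=d_\mu$. Let $(x^*,s^*)$ be a solution and $x^0,s^0=\varphi(w^0)\pm w^0$. The pair $(x',s')=(1-\mu^2)(x^*,s^*)+\mu^2(x^0,s^0)$ is strictly feasible for the data $d_\mu$. So this central point exists and is unique [1], and it is smooth in $\tau$ by Lemma 3.1.

From $\langle x-x',s-s'\rangle=0$ we obtain
$$\langle x,s^0\rangle+\langle x^0,s\rangle\le2r+\langle x^*,s^0\rangle+\langle x^0,s^*\rangle,$$
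which gives boundedness.

Differentiation and (2) give $(R-D)(\dot\omega-\omega)=-S\mathbf e+2\mu(d^0-d)$. By Lemma 3.1,
$$S\dot\omega=(Q-P)\mathbf e+2\mu(P-Q+D)S^{-1}(d^0-d).$$
Finally, $\mu\|S^{-1}\|\le\|x+s\|$. □

## 4. Algorithm description

Let $[h]$ be the projection onto $\mathcal B$ in the norm $\|S\cdot\|$. It simply rescales each block that is too long. The matrix $R$ is computed once.

**Algorithm 4.1.**

*Step 0.* Choose $w^0$. Set $\omega=w^0$, $\tau=0$, $\theta=\bar\tau=1$ and $j_0=\lceil\log_5(100\sqrt r)\rceil$.

*Step 1 (a stage).* With $D,S,N,\mathcal B$ taken at $\omega$, and $h^0=0$, solve
$$(R-D)h^j=N([h^{j-1}])-G_{\tau+\theta}(\omega),\qquad j=1,\dots,j_0. \tag{4}$$

*Step 2.* If $\|S(h^{j_0}-h^{j_0-1})\|\le\varrho/16$ and $\|Sh^{j_0}\|_\infty\le\varrho/2$, accept the stage: set $\omega:=\omega+h^{j_0}$, $\tau:=\tau+\theta$ and $w:={\rm e}^{-\tau}\omega$. Otherwise halve $\theta$ and return to Step 1.

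*Step 3.* If $\tau<\bar\tau$ or $\|F(w)\|>1/2$, return to Step 1. Otherwise set $\bar\tau:=2\tau$.

*Step 4 (a Newton run).* Put $\mu=\|F(w)\|$, and stop if $\mu=0$. Solve
$$(R-\varphi_\mu'(w))w^+=-d. \tag{5}$$
If $\|F(w^+)\|\le\mu^{3/2}$, set $w:=w^+$ and repeat Step 4. Otherwise return to Step 1.

Each solution of (4) or (5) counts as one iteration, including rejected trials. Let $w^k$ be the current value of $w$ after $k$ iterations.

The acceptance test limits only the largest block of the step. This is what permits long stages when $r$ is large.

**Lemma 4.2.** *After each accepted stage,*
$$\|F(w)\|\le{\rm e}^{-\tau}(1+\sqrt r+\|d-d^0\|). \tag{6}$$
*A stage is accepted if*
$$\|S(\omega(\tau))(\omega(\tau+\theta)-\omega(\tau))\|_\infty\le\varrho/3, \tag{7}$$
*and in particular if $\int_\tau^{\tau+\theta}\|S\dot\omega\|_\infty\le\varrho/4$.*

*Proof.* By Lemmas 3.1 and 3.2, (4) is a contraction of ratio $1/5$ in $\|S\cdot\|$. Let $h^\infty$ be its fixed point. We maintain the invariant $\|S(\omega(\tau)-\omega)\|\le\varrho/32$, which holds initially.

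On acceptance, $\|S(h^{j_0}-h^\infty)\|\le\varrho/64$. Thus $h^\infty\in\mathcal B$, and so $\omega+h^\infty=\omega(\tau+\theta)$. Lemma 3.2(ii) restores the invariant. Also,
$$G_{\tau+\theta}(\omega+h^{j_0})=N([h^{j_0-1}])-N(h^{j_0})$$
has norm at most $1$, which gives (6).

Under (7), the vector $h=\omega(\tau+\theta)-\omega$ satisfies $\|Sh\|_\infty\le\varrho/32+1.1\varrho/3<0.4\varrho$. Hence $h=h^\infty$ and $\|S(h^j-h)\|\le5^{-j}\varrho\sqrt r$. Both tests therefore pass. The last assertion follows from Lemma 3.2(i). □

## 5. Convergence analysis

Assume that the algorithm does not stop at an exact solution.

**Theorem 5.1** (Global convergence). *Under Assumptions 1.1 and 1.2, $F(w^k)\to0$ for every $w^0$. Hence every accumulation point yields a solution. Residual $\varepsilon$ is reached in $O(\ln(1/\varepsilon))$ iterations, with a constant depending on the problem and on $w^0$.*

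*Proof.* The right side of (3) is bounded, so $\theta$ stays bounded below by Lemma 4.2. Either a Newton run continues forever, or $\tau\to\infty$. Residuals decrease within a run, so (6) gives $F(w^k)\to0$ in both cases.

Before residual $\varepsilon$ is reached, there are $O(\ln(1/\varepsilon))$ stages and $O(\ln\ln(1/\varepsilon))$ runs. Each run has $O(\ln\ln(1/\varepsilon))$ iterations. □

**Theorem 5.2** (Local convergence). *Suppose that $F(w^*)=0$ and that, for some $\kappa\ge1$ and $\rho>0$,*
$$\|w-w^*\|\le\kappa\|F(w)\|\quad\text{whenever }\|w-w^*\|\le\rho. \tag{8}$$

(i) *Then $w^k\to w^*$ and $\|w^{k+1}-w^*\|=O(\|w^k-w^*\|^2)$. There is $\eta>0$ such that a run reaching residual $\eta$ is never abandoned, and $j$ further steps give residual at most $2^{-2^j}$.*

(ii) *The nonsingularity hypothesis of* [17, Theorem 5.2] *implies* (8).

(iii) *If $\operatorname{gap}(w^*)\ge1/B$ and $\|F'(w^*)^{-1}\|\le B$, with $B\ge2$, then* (8) *holds and one can take $\eta=(nB)^{-C}$, with $C$ absolute.*

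*Proof.* (i) The map $I-RF$ is nonexpansive. Thus $RF$ is monotone and $\langle RF(w),w-w^*\rangle\ge\|F(w)\|^2/2$. Apply this on the sphere of radius $\rho$, and use monotonicity along rays. It follows that $\|F\|\ge\rho/(2\kappa^2)$ outside the ball. So the inequality in (8) holds at every point of smaller residual.

Let $0<\mu=\|F(w)\|<\rho/(8\kappa^2\sqrt r)$, and take $D,S$ at $w/\mu$. Let $\epsilon$ be the least singular value of $R-D$, attained at a unit vector $h$. Then $\|Sh\|^2=1-\|Dh\|^2\le2\epsilon$. For $a=\varrho/\sqrt{2\epsilon}$, Lemma 3.2 gives
$$\|F(w+a\mu h)\|\le\mu(1+2\sqrt r+a\epsilon+\varrho/10)\le4\sqrt r\,\mu.$$
The error bound at both points yields $a\le5\kappa\sqrt r$. Therefore
$$\|(R-D)^{-1}\|\le50\kappa^2r/\varrho^2.$$

By (5), $(R-D)(w^+-w^*)=Dw^*-|w^*|$. By homogeneity, the right side is the linearization remainder of $(\mu,w)\mapsto\varphi_\mu(w)$ between $(\mu,w)$ and $(0,w^*)$. This map is strongly semismooth, because $(x,s)\mapsto\sqrt{x^2+s^2}$ is [16]. Hence the remainder is $O(\|w-w^*\|^2+\mu^2)$.

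Since $F$ is $2$-Lipschitz, for small $\mu$ we obtain
$$\|F(w^+)\|\le2\|w^+-w^*\|\le C_*\mu^2\le4C_*\|w-w^*\|^2,\qquad C_*\ge1.$$
Choose $\eta\le1/(4C_*^2)$ within this range. Some run reaches residual $\eta$, by the proof of Theorem 5.1, and (i) follows.

(ii) Let $H(\mu,x,y)$ be the map of [17]. Its hypothesis gives $\|z-z^*\|=O(\|H(z)\|)$ near $z^*$, by Clarke's inverse function theorem. Take $z=(0,|w|+w,y)$, where $c-A^{\rm T}y$ is the point of $c+V^\perp$ nearest to $|w|-w$. The Fischer–Burmeister function is Lipschitz and vanishes on complementary pairs. Thus $\|H(z)\|=O(\|F(w)\|)$, which gives (8).

(iii) If $z=\varphi_\mu(w)$ is interior and $D=L_z^{-1}L_w$, then for every $w'$,
$$2L_z(Dw'-|w'|)=(z-|w'|)^2-(w-w')^2-\mu^2\mathbf e.$$
At the base point $(0,w^*)$ this gives
$$\|F(w)-F'(w^*)(w-w^*)\|\le\sqrt2B\|w-w^*\|^2.$$
So (8) holds with $\kappa=2B$ and $\rho=1/(3B^2)$. On that ball $\|L_z^{-1}\|\le2B$. The same identity with $w'=w^*$ bounds the remainder in (i) by $5B(\|w-w^*\|+\sqrt r\mu)^2$. All constants in (i) are now polynomial in $n$ and $B$. □

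## 6. Random problems

In this section the data follow Model 1.3, $w^0=0$, and $n$ is large in terms of $n_0$ and $\delta$.

**Theorem 6.1.** *There is $C=C(n_0,\delta)$ with the following properties.*

(i) *For each $\varepsilon\in(0,1/4]$, with probability at least $1-1/n$, Algorithm 4.1 reaches $\|F(w)\|\le\varepsilon$ within*
$$C\ln^5n\,\ln^{3/2}(n/\varepsilon)$$
*iterations.*

(ii) *If $\sigma>0$, then with probability at least $1-1/n$ the algorithm stops at a solution or converges quadratically. On the same event it reaches every $\varepsilon\in(0,1/4]$ within*
$$C\ln^5n\,\ln^{3/2}(n/\sigma)+\lceil\log_2\log_2(1/\varepsilon)\rceil$$
*iterations.*

By (3), the main task is to bound $\|P\mathbf e\|_\infty$. The difficulty is that the scaling $T$ depends on the random subspace $V$. We compute the conditional law of $V$ exactly, and then compare it with a law whose conditional distributions are Gaussian.

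Here $V$ is uniform, $d^0=\mathbf e$, and $d=\mathbf e+\sigma g''$, where $g''=P_{V^\perp}g+P_Vg'$ is standard Gaussian and independent of $V$. Let $\mathcal G$ be the event on which $\|g''\|\le2\sqrt n$ and, for both $U=V$ and $U=V^\perp$, Property 2.1(a) holds together with
$$\|P_U\mathbf e\|^2\gtrsim n,\qquad \|P_U\mathbf e\|_\infty\lesssim\sqrt{\ln n}.$$
The first estimate comes from Property 2.1(b). The second holds because the component of $P_U\mathbf e$ orthogonal to $\mathbf e$ has a uniform direction in $\mathbf e^\perp$. With suitable constants, $\Pr(\mathcal G)\ge1-n^{-2}$. On $\mathcal G$, the pair $x=s=d$ is strictly feasible, so Assumption 1.1 holds.

**Lemma 6.2.** *There is $\tau_0=c_0/\sqrt{\ln n}$, with a constant $c_0>0$, such that with probability at least $1-2n^{-2}$,*
$$\|\omega(\tau)\|_\infty\le\varrho/8\qquad(0\le\tau\le2\tau_0).$$

*Proof.* Use the base point $0$, where $S=I$ and $D=0$. The map $\omega\mapsto R(\varphi([\omega])-{\rm e}^\tau\mathbf e)$ is a contraction of ratio $1/10$. For $\tau\le1$, its fixed point $\hat\omega$ has norm $\lesssim\tau\sqrt r$. It is Lipschitz with constant $\lesssim\tau\sqrt r$ in $R$, and $\lesssim\sqrt r$ in $\tau$.

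The blocks are exchangeable, so each has expected norm $\lesssim\tau$. Write $R=OR_0O^{\rm T}$ with $O$ uniform in $SO(n)$. Apply Property 2.1(c) to every block, on a grid of spacing $1/n$ in $\tau$. With probability at least $1-n^{-2}$,
$$\|\hat\omega\|_\infty\lesssim\tau_0\sqrt{\ln n}+n^{-1/2}\quad\text{on }[0,2\tau_0].$$
On $\mathcal G$, replacing ${\rm e}^\tau\mathbf e$ by $d_\mu/\mu$ moves the fixed point by $O(n^{-1/2})$. For small $c_0$ the new fixed point has block norms at most $\varrho/8$. It then equals $\omega(\tau)$. □

Fix $\mu={\rm e}^{-\tau}$. For the path point $w=\mu\omega(\tau)$, set
$$u=x-d_\mu=2P_Vw,\qquad v=s-d_\mu=-2P_{V^\perp}w.$$
The orthogonal pair $(u,v)$ determines $w=(u-v)/2$, and hence $x,s,T$ and $d_\mu$.

**Lemma 6.3.** *On $\mathcal G$ we have $\|x\|+\|s\|\lesssim\sqrt n$, on the whole path and at every solution. For $\tau\ge\tau_0$,*
$$\sum_\lambda(1-\lambda)_+^2\gtrsim n/\ln^2n,$$
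*where $\lambda$ runs over the spectral values of $x$. The same holds for $s$.*

*Proof.* We have $\|d_\mu-\mathbf e\|\le2/\sqrt n$. Orthogonality of $u,v$ gives $\langle x+s,d_\mu\rangle=r\mu^2+\|d_\mu\|^2$. Hence $\|u\|_1+\|v\|_1\lesssim n$, and Property 2.1(a) gives the first claim, also for $\mu=0$.

Consequently $|\langle x-\mathbf e,s-\mathbf e\rangle|\lesssim1$. Since
$$s-\mathbf e=\mu^2(x^{-1}-\mathbf e)-(1-\mu^2)\mathbf e,\qquad \langle x-\mathbf e,x^{-1}-\mathbf e\rangle\le0,$$
we get $\sum(\lambda-1)\lesssim1/\tau_0$.

Next, pair the identity $(s-\mathbf e)+(1-\mu^2)\mathbf e=-s\circ(x-\mathbf e)$ with $P_V\mathbf e$. This gives $\tau_0n\lesssim1+\sqrt{n\ln n}\,\|x-\mathbf e\|$, so $\|x-\mathbf e\|\gtrsim\sqrt n/\ln n$. Property 2.1(a) now yields $\sum|\lambda-1|\gtrsim n/\ln n$. Hence $\sum(1-\lambda)_+\gtrsim n/\ln n$, and the Cauchy–Schwarz inequality finishes the proof. The argument for $s$ is symmetric. □

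Call $(u,v)$ *admissible* if it satisfies the bounds of Lemma 6.3 and $\|d_\mu-\mathbf e\|\le1$. Fix such a pair and work in its spectral basis, so that $T=\operatorname{diag}(t_j)$. Let $|\cdot|_\infty$ be the largest coordinate in modulus. It is equivalent to $\|\cdot\|_\infty$ up to the factor $\sqrt{n_0}$.

For $a>0$ put $M(a)=(I+a{\rm e}^{2T})^{-1}$. Define $\widehat M(a)$ by
$$\widehat M(a)h=\arg\min\{\|p-h\|^2+a\|P_{u^\perp}{\rm e}^Tp\|^2:\ p\perp{\rm e}^Tv\}.$$
Thus $\widehat M(a)$ vanishes on ${\rm e}^Tv$. On the orthogonal complement it equals $(I+a\widehat W)^{-1}$, for a fixed $\widehat W\succeq0$.

For a small constant $c_1>0$, fixed in the proof of Proposition 6.5, let $\mathcal I$ be the interval of those $a$ with
$$\operatorname{tr}M(a)\ge c_1n,\qquad \operatorname{tr}(I-M(a))\ge c_1n.$$

**Lemma 6.4.** *Exchanging $(u,T)$ with $(v,-T)$ turns $\widehat M(a)$ into $I-\widehat M(1/a)$. There is $1\le\Lambda\lesssim\ln^2n$ such that, for $a,a'\in\mathcal I$:*

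(i) $\operatorname{rank}(\widehat M(a)-M(a))\le2$;

(ii) *$\widehat M(a)$ and $I-\widehat M(a)$ have operator norm at most $\Lambda$ for $|\cdot|_\infty$;*

(iii) $\widehat M(a)(I-\widehat M(a'))\preceq\Lambda^2M(a)(I-M(a'))$.

*Proof.* Put $p=\widehat M(a)h$, $\xi={\rm e}^Tp$ and $\zeta={\rm e}^{-T}(h-p)$. The minimizer is characterized by
$$\xi\perp v,\qquad \zeta\perp u,\qquad \zeta-a\xi\in\operatorname{span}(u,v).$$
This proves the symmetry statement.

Write $\zeta-a\xi=\sqrt a\,y$ with $y=y_2v-y_1u$. Put $M=M(a)$ and $\Gamma=(M(I-M))^{1/2}$. Then
$$p=Mh-\Gamma y,\qquad \sqrt a\,\xi=\Gamma h-(I-M)y,\qquad \zeta/\sqrt a=\Gamma h+My, \tag{9}$$
which proves (i). The two orthogonality conditions become
$$\begin{pmatrix}\langle Mu,u\rangle&-\langle Mu,v\rangle\\ \langle Mu,v\rangle&\langle(I-M)v,v\rangle\end{pmatrix}\binom{y_1}{y_2}=\binom{\langle\Gamma h,u\rangle}{\langle\Gamma h,v\rangle}. \tag{10}$$

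Let $X_j=\mu{\rm e}^{t_j}$. On principal indices these are the spectral values of $x$. The principal entries of $M$ sum to at least $c_1n/n_0$. Both $M_j$ and $(1-X_j)_+^2$ are nonincreasing in $t_j$. Chebyshev's sum inequality and admissibility therefore give $\langle Mu,u\rangle\gtrsim n/\ln^2n$. The other diagonal entry in (10) is bounded in the same way. The off-diagonal part is skew, so the inverse matrix has norm $\lesssim\ln^2n/n$.

Next, $\sum X_j^2\lesssim n$ and $c_1n\le\operatorname{tr}(I-M)\le a\mu^{-2}\sum X_j^2$. Hence $\Gamma_jX_j\le\mu/\sqrt a\lesssim1$. Since $|u_j|\le X_j+2$, we get $|\Gamma u|_\infty\lesssim1$, and symmetrically $|\Gamma v|_\infty\lesssim1$. Now (10) gives $|y_1|+|y_2|\lesssim|h|_\infty\ln^2n$, and (9) gives (ii).

Equation (10) also gives $\|y\|\lesssim\|\Gamma h\|\ln^2n$. By (9),
$$\langle p,h-p\rangle=\langle\xi,\zeta\rangle\le(\|\Gamma h\|+\|y\|)^2.$$
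This is (iii) for $a=a'$. The general case follows by applying
$$\frac{a't}{(1+at)(1+a't)}=\frac{a'}{a-a'}\int_{a'}^a\frac{zt}{(1+zt)^2}\,\frac{dz}z$$
to $\widehat W$ and to ${\rm e}^{2T}$. □

**Proposition 6.5.** *There is a constant $C$ such that, for $\ell\ge\ln n$ and each $\tau\in[\tau_0,\ell]$,*
$$\Pr\big(\mathcal G\cap\{\|P\mathbf e\|_\infty>C\sqrt\ell\,\ln^4n\}\big)\le n^{-6}.$$

*Proof.* We may assume $\sigma>0$. The case $\sigma=0$ then follows from Fatou's lemma, since $P$ is continuous in $\sigma$ on $\mathcal G$. Let $K=\lceil C_1\ell\rceil$ with a large constant $C_1$. If $K\ge n$, the claim is trivial, so assume $K<n$.

*Step 1: the conditional law of $V$.* Given $V$, the map $w\mapsto d_\mu=\varphi_\mu(w)-Rw$ is injective, by uniqueness of central points. Its Jacobian is $|\det(R-D)|$. By (1), this equals $\det(I-D)J(V)$, where
$$J(V)=\det({\rm e}^{2T}|_{V^\perp}).$$
The Gaussian density of $d_\mu$ depends only on $(u,v)$. The measure $dV\,dw$ is orthogonally invariant, and the stabilizer of $(u,v)$ acts transitively on $\{V:u\in V\subset v^\perp\}$. Hence, given $(u,v)$, the law of $V$ has density proportional to $J$ with respect to the uniform law on that set.

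Fix an admissible pair, and write $\mathbb E_0$ for expectation under this uniform law. Up to a constant factor, $J$ is the determinant of the form
$$\zeta\mapsto\min_z\|{\rm e}^T(\zeta+zv)\|^2$$
on a uniform $(m-1)$-dimensional subspace of $\{u,v\}^\perp$. This form has condition number ${\rm e}^{O(\ell)}$, because ${\rm e}^{|t_j|}\lesssim\sqrt n/\mu$. Lemma 2.2 gives
$$\mathbb E_0J^3\le n^6(\mathbb E_0J)^3,\qquad \mathbb E_0J\cdot\mathbb E_0J^{-1}\le{\rm e}^{O(\ell)}. \tag{11}$$

*Step 2: auxiliary variables.* Put $\vartheta=1/(12\Lambda)$ and $f=\vartheta\mathbf e/\Lambda$. With an independent standard Gaussian vector $\gamma$ and independent chi-square variables, define
$$p=P(f+\gamma),\qquad q=Q(f+\gamma),\qquad \xi={\rm e}^Tp,\qquad \zeta={\rm e}^{-T}q,$$
$$\alpha=\chi^2_{m-2}/\|P_{u^\perp}\xi\|^2,\qquad \beta=\chi^2_{n-m-2}/\|P_{v^\perp}\zeta\|^2.$$
We claim that $\alpha,1/\beta\in\mathcal I$ with probability $1-{\rm e}^{-\Omega(n)}$. By the first bound in (11), it suffices to prove this under the uniform law. Order the indices so that $t_1\ge\dots\ge t_n$.

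The vector $P_{u^\perp}\xi$ lies in the uniform subspace $V\cap u^\perp$ of $\{u,v\}^\perp$. Apply Property 2.1(b) to the projection onto $\{u,v\}^\perp$ of the first $i=\lfloor m/2\rfloor$ coordinate directions. It gives
$$\|P_{u^\perp}\xi\|^2\lesssim\sum_{j>i}\xi_j^2\le{\rm e}^{2t_i}\|p\|^2\lesssim n{\rm e}^{2t_i}.$$
Thus $\alpha{\rm e}^{2t_i}\gtrsim1$ and $\operatorname{tr}(I-M(\alpha))\gtrsim n$.

Given $V$, interlacing shows that the $l$th covariance eigenvalue of $P_{u^\perp}\xi$ is at least ${\rm e}^{2t_{m+l+1}}$. Property 2.1(d), with $j=\lfloor(n-m)/4\rfloor$, yields $\alpha{\rm e}^{2t_{m+2j+1}}\lesssim1$. Thus $\operatorname{tr}M(\alpha)\gtrsim n$.

The argument for $\beta$ is symmetric. It uses only $\|f\|\le\sqrt n$, so it fixes $c_1$ independently of $\Lambda$.

*Step 3: a change of measure.* Let $\Pr_*$ be the law obtained by giving $V$ a density proportional to $J^{-1}$ instead of $J$. By the Cauchy–Schwarz inequality and (11), every event satisfies
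$$\Pr(\mathcal E\mid u,v)\le{\rm e}^{O(\ell)}\Pr\nolimits_*(\mathcal E)^{1/2}. \tag{12}$$

The map $(\xi,\zeta)\mapsto p+q$ on $V\times V^\perp$ has Jacobian $\det({\rm e}^{-T})J$. Under $\Pr_*$ the factors $J$ cancel. So $(V,\xi,\zeta)$ has a law proportional to
$$\exp\big(-\tfrac12\|p-f\|^2-\tfrac12\|q-f\|^2\big)\,dV\,d\xi\,d\zeta.$$
Fix $\zeta$, and average Lebesgue measure on $V$ over the subspaces with $u\in V\subset\{v,\zeta\}^\perp$. In polar coordinates, the result is a multiple of $\|P_{u^\perp}\xi\|^{-(m-2)}d\xi$ on $\{v,\zeta\}^\perp$. The density of $\alpha$ cancels this power. Therefore, given $(q,\alpha,\beta)$, the vector $p$ has density proportional to
$$\exp\big(-\tfrac12\|p-f\|^2-\tfrac\alpha2\|P_{u^\perp}{\rm e}^Tp\|^2\big)\quad\text{on }\{{\rm e}^Tv,q\}^\perp.$$

Put $M_1=\widehat M(\alpha)$ and $M_2=I-\widehat M(1/\beta)$. These matrices commute and lie between $0$ and $I$. Gaussian conditioning and symmetry give
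$$p=M_1f-\frac{\langle M_1q,f\rangle}{\langle M_1q,q\rangle}M_1q+z_1,\qquad q=M_2f-\frac{\langle M_2p,f\rangle}{\langle M_2p,p\rangle}M_2p+z_2. \tag{13}$$
Given $(q,\alpha,\beta)$, the vector $z_1$ is centered Gaussian. Its covariance is $M_1$ minus a positive semidefinite matrix of rank one. The analogous statement holds for $z_2$ given $(p,\alpha,\beta)$.

*Step 4: solving the estimates in* (13). Suppose that $\alpha,1/\beta\in\mathcal I$, and put
$$E=M_1M_2,\qquad E_0=M(\alpha)(I-M(1/\beta)).$$
By Lemma 6.4, $E\preceq\Lambda^2E_0$ and $\operatorname{rank}(E-E_0)\le4$.

Split $f=f'+f''$, where $f'$ keeps the coordinates of the $K$ largest entries of the diagonal matrix $E_0$. Let $k$ be the sum of the other entries of $E_0$. Then
$$\|f'\|^2\le\vartheta^2K,\qquad \langle Ef'',f''\rangle\le\vartheta^2k,\qquad \langle Ef,f\rangle\le\vartheta^2(k+K).$$

Outside an event of $\Pr_*$-probability $O(n{\rm e}^{-K/20})$, we have
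$$|z_1|_\infty,\ |z_2|_\infty\le\sqrt K,\qquad |\langle z_2,M_1f''\rangle|,\ |\langle z_1,M_2f''\rangle|\le\vartheta\sqrt{kK},$$
$$\langle M_1q,q\rangle\ge k/2,\qquad \langle M_2p,p\rangle\ge k/2.$$
The first line consists of Gaussian tail bounds. For the second, the conditional covariances of $M_1^{1/2}q$ and $M_2^{1/2}p$ differ from $E_0$ by rank at most $5$. Apply interlacing and Property 2.1(d) with $j=K-5$.

Define
$$\Theta_1=\frac{|\langle M_1q,f\rangle|}{\langle M_1q,q\rangle^{1/2}},\qquad \Theta_2=\frac{|\langle M_2p,f\rangle|}{\langle M_2p,p\rangle^{1/2}}.$$
Insert the second equation of (13) into $\langle q,M_1f''\rangle$. The Cauchy–Schwarz inequality gives
$$|\langle q,M_1f''\rangle|\le\vartheta\sqrt k\,\big(\vartheta\sqrt{k+K}+\Theta_2+\sqrt K\big).$$
The part $f'$ contributes at most $\|f'\|$ to $\Theta_1$. Hence
$$\Theta_1\le\vartheta\sqrt K+\sqrt2\,\vartheta\big(\vartheta\sqrt{k+K}+\Theta_2+\sqrt K\big).$$
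The symmetric inequality also holds. As $\vartheta\le1/12$, we conclude that $\Theta_1,\Theta_2\le3\vartheta\sqrt{k+K}$.

If $k\le K$, the middle terms in (13) have norm at most $\max\Theta_i\le\sqrt K$. If $k>K$, their scalar coefficients have modulus at most $6\vartheta=1/(2\Lambda)$. In both cases Lemma 6.4(ii) gives
$$|p|_\infty\le1+2\sqrt K+\tfrac12|q|_\infty,\qquad |q|_\infty\le1+2\sqrt K+\tfrac12|p|_\infty.$$
Thus $|p|_\infty\le6\sqrt K$.

*Step 5: conclusion.* Apply (12) to the event $\{\alpha,1/\beta\in\mathcal I,\ |p|_\infty>6\sqrt K\}$, and use Step 2. For large $C_1$, we get $|p|_\infty\le6\sqrt K$ with conditional probability at least $1-n^{-7}$. For every $V$, also $|P\gamma|_\infty\le\sqrt K$ with probability at least $1-n^{-7}$. When both hold,
$$|P\mathbf e|_\infty=12\Lambda^2|p-P\gamma|_\infty\le84\Lambda^2\sqrt K.$$
Integrate over the admissible pairs, which cover $\mathcal G$ by Lemma 6.3. □

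It remains to bound the threshold $\eta$ of Theorem 5.2. The next lemma holds for every matrix $A$ of full row rank.

**Lemma 6.6.** *Fix $A$, and let $d$ have law $N(\bar d,\sigma^2I)$ with $\sigma>0$. Let $\mathcal E$ be the event that $\|d-\bar d\|\le2\sigma\sqrt n$ and $F$ has a zero $w^*$ with $\|w^*\|\le B_0$. Almost surely on $\mathcal E$, the zero is unique and $F'(w^*)$ is invertible. For $t,\kappa>0$,*
$$\Pr\{\mathcal E,\ \|F'(w^*)^{-1}\|>\kappa\}\le\frac{15\sqrt nB_0}{\sigma\kappa},\qquad \Pr\{\mathcal E,\ \operatorname{gap}(w^*)\le t\}\le\frac{30nt}\sigma.$$

*Proof.* The Lipschitz map $\Psi(w)=|w|-Rw$ is smooth where $\operatorname{gap}(w)>0$. By the area formula, the points with zero gap or singular derivative have a null image. Each fiber of $\Psi$ is convex, being the fixed point set of a nonexpansive map. Hence a regular point is alone in its fiber. This proves the first claim.

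It also shows that $w^*$ has the subprobability density $\pi(\Psi(w))|\det\Psi'(w)|$, where $\pi$ is the density of $d$. On $\mathcal E$, a shift of $d$ of length at most $\sigma/(2\sqrt n)$ decreases $\pi$ by a factor of at most ${\rm e}^2$.

The map $d\mapsto-Rw^*(d)$ is monotone, since $|\cdot|$ is nonexpansive. Put $a=\sigma/(2\sqrt nB_0)$ and $\Phi(d)=d-aRw^*(d)$. Then $\Phi$ is injective, all singular values of $\Phi'$ are at least $1$, and the largest is at least $a\|F'(w^*)^{-1}\|$. Consequently,
$$1\ge\int_{\mathcal E}\pi(\Phi)\,|\det\Phi'|\ge{\rm e}^{-2}a\,\mathbb E\big[\|F'(w^*)^{-1}\|;\mathcal E\big].$$
Markov's inequality gives the first estimate.

For $a\ge0$, the map $Z_a(w)=w+a\operatorname{sgn}w$ is injective on points of positive gap. It raises the gap by $a$ and moves $\Psi(w)$ by at most $2a\sqrt r$. Write
$$\Psi(w)=P_{V^\perp}(|w|+w)+P_V(|w|-w).$$
Composing with $Z_a$ does not decrease the modulus of any derivative or divided difference of $|\lambda|\pm\lambda$. By (1), $|\det(\Psi\circ Z_a)'|\ge|\det\Psi'|$.

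Consider the set of solutions occurring in the second event. Its images under $Z_{jt}$, for integers $0\le j\le\sigma/(4nt)$, are disjoint. Each has at least ${\rm e}^{-2}$ times its probability. This gives the second estimate. □

*Proof of Theorem 6.1.* Let $\ell\ge\ln n$. On $\mathcal G$, the last term of (3) is $O(1)$ by Lemma 6.3. In particular, $\|S\dot\omega\|_\infty\lesssim\sqrt n$ everywhere.

We claim that, outside a further event of probability $n^{-4}$,
$$\|S\dot\omega\|_\infty\lesssim\sqrt\ell\,\ln^4n$$
on $[\tau_0,\ell]$, except on a set of measure at most $1/n$. For $\ell>n$ this is trivial. Otherwise it follows from Proposition 6.5, Fubini's theorem and Markov's inequality. The exceptional set contributes only $O(n^{-1/2})$ to the length of the path.

Let $\theta_*=c_2/(\sqrt\ell\ln^4n)\le\tau_0$, with a small constant $c_2$. A subinterval of $[0,\ell]$ of length at most $\theta_*$ lies in $[0,2\tau_0]$ or in $[\tau_0,\ell]$. In the first case Lemma 6.2 gives (7). In the second case the length criterion of Lemma 4.2 applies.

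Thus $\theta\ge\theta_*/2$ while $\tau\le\ell-1$. The stages in this range use
$$O(j_0\ell/\theta_*)=O(\ell^{3/2}\ln^5n)$$
iterations, and there are $O(\ln\ell)$ Newton runs.

For (i), take $\ell=C_2\ln(n/\varepsilon)$ with $C_2$ large. By (6), residual $\varepsilon$ is reached within this range. Until then, each run lasts $O(\ln\ell)$ iterations.

For (ii), apply Lemma 6.6 conditionally on $A$, with $B_0\lesssim\sqrt n$ from Lemma 6.3. Outside an event of probability $O(n^{-2})$, Theorem 5.2(iii) applies with $B=n^3/\sigma$. Hence $\ln(1/\eta)\lesssim\ln(n/\sigma)$.

Take $\ell=C_2\ln(n/\sigma)$ with $C_2$ large. By (6) and Step 3 of the algorithm, some run reaches residual $\eta$ before $\tau$ exceeds $\ell-1$. Until then, each run again lasts $O(\ln\ell)$ iterations. Theorem 5.2(i) supplies the remaining $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps.

In both parts the total failure probability is $O(n^{-2})\le1/n$. □

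## 7. Conclusions

The global and quadratic convergence of [17] can be combined, still with one linear system per iteration, with a polylogarithmic iteration bound in Model 1.3. When $\sigma>0$, the bound also covers the entry into quadratic convergence.

The result is probabilistic and does not improve the worst-case bound of [6]. It concerns a modified algorithm and many small cones, whereas the experiments in [17] use one large cone. The exponents have not been optimized, and we make no claim about practical speed. General generating points, unequal cone dimensions, and part (ii) of Theorem 6.1 for $\sigma=0$ are not treated here.
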